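# A Sharp $n^{-4/3}$ Threshold for Multistability in Nearly Balanced Flow Dynamics on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, how much a detailed-balanced coupling tensor can be reweighted before its flow-conservation dynamics may cease to have a unique, locally exponentially stable positive equilibrium. We consider connected hypergraphs with $n$ nodes, $n$ large, and interaction order at most $R\ge2$. If every tensor entry may change by a relative error $\epsilon$, the worst-case threshold is $\epsilon\asymp R^{-1}n^{-4/3}$. If at most $b\le n$ entries may change, it is $\epsilon\asymp(Rb)^{-1}n^{-1/3}$. Below a constant multiple of the threshold, the positive equilibrium is unique and has a Hurwitz Jacobian, whatever the rates are. At a larger constant multiple, an explicit network is bistable. We also show that, in the small-gap regime, the worst-case margin depends on the normalized spectral gap only through the square root of its logarithm. The exponents come from a cube-root inequality for the total sensitivity of a voltage in a resistor network.

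## I. Introduction

Mass, probability and other conserved resources often move through a network at rates set by groups of nodes. Zhang, Yang, Jiang and Cui [1] model such systems by generator-form dynamics on the simplex, with polynomial rates encoded by tensors. Under tensor generalized detailed balance (TGDB) and connectivity, they prove that there is one positive equilibrium and that it is asymptotically stable. For sufficiently small perturbations of the tensor, they give a first-order formula for the equilibrium shift and a local input-to-state estimate. They propose the spectral gap as the measure of robustness. The admissible perturbation size and the remainder in the first-order formula are not quantified.

Several lines of work bear on this question. Yu [2] shows that global stability of robustly permanent complex-balanced systems survives sufficiently small changes of the rate constants. Rate-independent bounds on the location of steady states are known for Markov chains [3] and catalytic networks [4], but they do not count the steady states of a nonlinear system.

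The closest quantitative results concern the response of a driven Markov chain to a rescaling of its edges, which is what a higher-order interaction does. Owen, Gingrich and Horowitz [5] bound this response by a function of the driving force times a count of perturbed edges or boundary vertices. The support bound of [6] is also linear in size. Refinements that use the topology of a given graph appear in [7], [8]. We show that, for a chain with one weakly driven edge, the true worst-case growth is the cube root of the size.

The contributions are as follows. Perturbations multiply the existing tensor entries by positive factors. Their size $d$ is the sum of the $n$ largest logarithmic changes, as defined in Section III.

*1) A guaranteed margin:* Let $v$ be the equilibrium of a connected TGDB tensor, let $\gamma$ be its spectral gap divided by the spectral radius of its Jacobian, and put
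$$\Gamma=\min\Big\{n^{1/3},\ \sqrt{\log\tfrac1{\gamma v_{\min}}}\Big\}.\tag{1}$$
If $d\le1/(400R\Gamma)$, the positive equilibrium remains unique and locally exponentially stable. In logarithmic coordinates, the first-order formula has remainder at most $400R\Gamma d^2$ (Theorem 1).

*2) A matching example:* For $R\ge2$, large $n$ and every $v$, we construct a TGDB tensor that becomes bistable under a perturbation of size $O(1/(Rn^{1/3}))$ (Theorem 2). The same family shows that the second term in (1) is sharp for gap bounds below $v_{\min}^8$ and an absolute constant (Corollary 1).

*3) A cube-root inequality:* Apply a unit voltage across a resistor network with $|E|$ edges. The absolute derivatives of any node voltage with respect to the log-conductances sum to at most $(|E|/16)^{1/3}$ (Lemma 1). We extend the estimate to complex frequencies.

Some ingredients are classical. Steps 1 and 4 of Lemma 1 adapt the square-function argument for the variation of a bounded martingale, for which random walks are the standard extremal examples [10]. Step 2 uses a mean pair distance, a type of functional familiar from virial identities [11]. Lemma 3 uses Kato's inequality [12]. A different sum of products of electrical currents is bounded in [13], and an exponent $1/3$ arises in the coin problem for branching programs [14].

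Section II fixes the notation, and Section III defines the margin. Section IV proves the guarantee. Section V gives the example and the sharp laws, and Section VI concludes.

## II. Preliminaries and Notations

### A. Basic notation

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $\Delta_n^\circ=\{x\in\mathbb R^n_{>0}:\mathbf 1^\top x=1\}$. The $i$th unit vector is $\mathbf 1_i$, and $\operatorname{osc}f=\max_if_i-\min_if_i$. For a vector $\theta$, the norm $\|\theta\|_{(n)}$ is the sum of the $n$ largest values $|\theta_e|$, or of all of them if there are fewer than $n$. Products and functions of vectors are taken entrywise. The symbol $\asymp$ means equality up to absolute constant factors.

### B. Resistor networks

A *network* is a connected loopless multigraph $([n],E)$ with conductances $W_e>0$. Each edge is oriented from $e^-$ to $e^+$. Inside a sum over edges, $f_\pm$ denotes $f_{e^\pm}$. Put
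$$\nabla_ef=f_+-f_-,\qquad L=\nabla^\top\operatorname{diag}(W)\nabla .$$
For real or complex $f$,
$$L(f^2)_i=2f_i(Lf)_i-\sum_{e\ni i}W_e(\nabla_ef)^2.\tag{2}$$

We use three standard facts [9]:

- If $Lf\le0$ outside a nonempty set of nodes, then $f$ attains its maximum on that set.
- Effective conductance is nondecreasing in each $W_e$.
- A unit current between two nodes is a convex combination of unit flows along simple paths.

For $\theta\in\mathbb R^E$, the equation
$$\nabla^\top(WF)=0,\qquad F=\theta-\nabla u\tag{3}$$
determines $u$ up to an additive constant. We call $F$ the *force generated by* $\theta$. It depends linearly on $\theta$.

Let $\mathcal R$ be the largest effective resistance between two nodes, and define
$$\kappa=1+\min\Big\{(|E|/16)^{1/3},\ \sqrt{\tfrac98\log\big(1+\mathcal R\textstyle\sum_eW_e\big)}\Big\}.$$

## III. Tensor-Coupled Dynamics and the Robustness Margin

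### A. Model formulation

The model of [1] is
$$\dot x_i=\sum_{k\ne i}\big(Q_{k\to i}(x)x_k-Q_{i\to k}(x)x_i\big),\qquad Q_{k\to i}(x)=\sum_{r=1}^R\sum_{I\in[n]^{r-1}}a_{ikI}\,x^I.\tag{4}$$
Here $x^I=\prod_{j\in I}x_j$, counted with multiplicity, and the tensor $\mathcal A=(a_{ikI})$ is nonnegative. The case $R=1$ is a Markov chain, and $R=2$ allows three-body interactions.

**Assumption 1 (TGDB and connectivity).** There is $v\in\Delta_n^\circ$ such that $v_ka_{ikI}=v_ia_{kiI}$ for all $i,k,I$. The pairs $\{i,k\}$ with some $a_{ikI}>0$ form a connected graph.

A *channel* is a pair $e=(\{i,k\},I)$ with $a_{ikI}>0$. Orient it arbitrarily, say from $k$ to $i$, and give it the conductance
$$w_e=v_ka_{ikI}v^I=v_ia_{kiI}v^I.$$
The channels form a network, whose Laplacian we denote by $L_w$. Conversely, a vector $v$ and a connected set of channels with conductances determine a tensor satisfying Assumption 1.

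The Jacobian of (4) at $v$ is $-L_w\operatorname{diag}(v)^{-1}$. Write its eigenvalues as $0>-\lambda_2\ge\dots\ge-\lambda_n$. The spectral gap of [1] is $\lambda_2$. Rescaling time does not affect stability, so we use the normalized gap $\gamma=\lambda_2/\lambda_n\le1$. Since $\gamma v_{\min}\le1/n$, the number $\Gamma$ in (1) is at least $\sqrt{\log2}>0.83$.

### B. Perturbed dynamics and definitions

A *reweighting* multiplies the entries $a_{ikI}$ and $a_{kiI}$ of each channel $e$ by $\exp(\xi_e^+)$ and $\exp(\xi_e^-)$, respectively. Its imbalance and size are
$$\theta=\xi^+-\xi^-,\qquad d=\big\|\,|\xi^+|+|\xi^-|\,\big\|_{(n)}.$$

**Definition 1 (Robustness margin).** A reweighting is *safe* if the reweighted system has exactly one equilibrium in $\Delta_n^\circ$ and its Jacobian there is Hurwitz on $\mathbf 1^\perp$. The margin $\mu(\mathcal A)$ is the supremum of the numbers $d_0$ such that all reweightings of size less than $d_0$ are safe.

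### C. Network representation

Put $u=\log(x/v)$ and $u_I=\sum_{j\in I}u_j$. After reweighting, the net flow from $k$ to $i$ in channel $e$ is
$$w_e\exp(u_I)\big[\exp(u_k+\xi_e^+)-\exp(u_i+\xi_e^-)\big].$$
The dynamics are therefore exactly
$$\dot x=\nabla^\top\big(W(u)(\theta-\nabla u)\big),\tag{5}$$
where
$$W_e(u)=w_e\int_0^1\exp\big(u_I+t(u_k+\xi_e^+)+(1-t)(u_i+\xi_e^-)\big)\,dt .$$
The partial derivatives of $\log W_e(u)$ are nonnegative and sum to at most $R$. Hence
$$\Big\|\log\frac{W(u)}{W(u')}\Big\|_\infty\le R\|u-u'\|_\infty,\qquad\Big\|\log\frac{W(u)}w\Big\|_\infty\le R\|u\|_\infty+d.\tag{6}$$

## IV. Sensitivity Bounds and a Guaranteed Margin

By (5), an equilibrium is a voltage profile in a network whose conductances depend on that profile. We therefore bound the response of a voltage to a simultaneous change of all conductances.

### A. A cube-root inequality

**Lemma 1 (Total sensitivity of a voltage).** Let $o,p,q$ be distinct nodes of a network. Let $\phi\in[0,1]^n$ satisfy $L\phi=0$ outside $\{p,q\}$. Let $G$ satisfy $G_p=G_q=0$ and $LG=\mathbf 1_o$ outside $\{p,q\}$. Then
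$$\sum_eW_e|\nabla_eG||\nabla_e\phi|\le\kappa-1 .$$

With $\phi_p$ and $\phi_q$ held fixed, the summand equals $|\partial\phi_o/\partial\log W_e|$. Two equal resistors in series, with $\phi_p=0$ and $\phi_q=1$, give equality.

*Proof.* We have $0\le G\le G_o\le\mathcal R$ and
$$LG=\mathbf 1_o-\alpha\mathbf 1_q-(1-\alpha)\mathbf 1_p$$
for some $\alpha\in[0,1]$. Write $\iota_e=W_e|\nabla_eG|$ and $\ell_e=|\nabla_e\phi|$.

*Step 1 (the bound $\sum\iota_e\ell_e^2\le1/4$).* Since $G^\top L\phi=0$, we have $\phi_o=\alpha\phi_q+(1-\alpha)\phi_p$. By (2),
$$\sum_eW_e(G_++G_-)\ell_e^2=-G^\top L(\phi^2)=\alpha\phi_q^2+(1-\alpha)\phi_p^2-\phi_o^2\le\tfrac14.\tag{7}$$
The claim follows because $|\nabla_eG|\le G_++G_-$.

*Step 2 (the bound $\sum\iota_e^2\ell_e\le1/4$).* Let $c\in(0,G_o)$ differ from all values of $G$. Put $S=\{i:G_i>c\}$, and let $E_c$ be the set of edges with exactly one end in $S$. Summing $LG$ over $S$ gives $\sum_{e\in E_c}\iota_e=1$.

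For $e\in E_c$ with ends $i\in S$ and $k\notin S$, define
$$\phi_e(c)=\phi_i+\frac{G_i-c}{G_i-G_k}(\phi_k-\phi_i),\qquad j_e=W_e(\phi_k-\phi_i)=-\iota_e\phi_e'(c).$$
Consider the probability measure on $[0,1]$ that puts mass $\iota_e$ at $\phi_e(c)$, and its mean pair distance
$$D(c)=\sum_{e,f\in E_c}\iota_e\iota_f|\phi_e(c)-\phi_f(c)|\in[0,\tfrac12].$$
When $c$ passes a value $G_i\in(0,G_o)$, the mass arriving at $\phi_i$ equals the mass leaving it, because $(LG)_i=0$. Thus $D$ extends to a continuous, piecewise affine function on $(0,G_o)$.

After discarding finitely many further values of $c$, any two edges with $\phi_e(c)=\phi_f(c)$ also have $\phi_e'=\phi_f'$. At the remaining values,
$$-D'(c)=2\sum_{f\in E_c}\iota_f\,Y(\phi_f(c)),\qquad Y(z)=\sum_{e\in E_c}j_e\operatorname{sgn}(\phi_e(c)-z),$$
where $\operatorname{sgn}0=0$.

We claim that $Y(z)\ge0$ for every real $z$. Let $\sigma_i=\operatorname{sgn}(\phi_i-z)$, and let $i(e)$ be the end of $e\in E_c$ in $S$. As $p,q\notin S$,
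$$0=\sum_{i\in S}\sigma_i(L\phi)_i=\sum_{e\subset S}W_e\nabla_e\sigma\,\nabla_e\phi-\sum_{e\in E_c}j_e\sigma_{i(e)}.$$
Every term in the sum over $e\subset S$ is nonnegative, so $\sum j_e\sigma_{i(e)}\ge0$. Also, $\phi_e(c)-\phi_{i(e)}$ has the sign of $j_e$, so $j_e\operatorname{sgn}(\phi_e(c)-z)\ge j_e\sigma_{i(e)}$. This proves the claim.

The one-sided limits of $Y$ at $z=\phi_f(c)$ are
$$Y(z)\pm\sum_{e:\,\phi_e(c)=z}j_e ,$$
and both are nonnegative. The edges in this sum have equal slopes, so their $j_e$ have the same sign. Hence $Y(\phi_f(c))\ge|j_f|$.

Each edge $f$ lies in $E_c$ for an interval of levels of length $|\nabla_fG|$. Integrating over $c$ gives
$$\tfrac12\ge2\sum_f\iota_f|j_f||\nabla_fG|=2\sum_f\iota_f^2\ell_f .$$

*Step 3 (the cube root).* Hölder's inequality gives
$$\sum_e\iota_e\ell_e=\sum_e(\iota_e\ell_e^2)^{1/3}(\iota_e^2\ell_e)^{1/3}\le(|E|/16)^{1/3}.$$

*Step 4 (the logarithm).* Put $\eta=1/\sum_eW_e$ and $H=G+\eta\mathbf 1$. By (7), $\sum W_e(H_++H_-)\ell_e^2\le9/4$. The logarithmic mean is at most the arithmetic mean, so
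$$\sum_e\frac{W_e(\nabla_eG)^2}{H_++H_-}\le\frac12\sum_e\iota_e|\nabla_e\log H|=\frac12\int_0^{G_o}\frac{dc}{c+\eta}\le\frac12\log\Big(1+\frac{\mathcal R}\eta\Big).$$
The Cauchy–Schwarz inequality gives the second bound in $\kappa-1$. ∎

### B. One unbalanced edge

In this subsection, fix an edge $e_0$ from $p$ to $q$. Let $F$ be the force generated by its indicator, and define the seminorm
$$N(f)=\sum_eW_e|F_e||\nabla_ef|,\qquad f\in\mathbb C^n.$$

**Lemma 2 (Static response).** We have $|F_e|\le1$ and $N(f)\le\kappa\|Lf\|_1$. If $f_p=0$, then also
$$\sum_eW_eF_e^2\big(|f_+|+|f_-|\big)\le\|Lf\|_1.\tag{8}$$

*Proof.* Let $\phi$ be the solution $u$ of (3) with $\phi_p=0$. Then $L\phi=W_{e_0}(\mathbf 1_q-\mathbf 1_p)$ and $0\le\phi\le\phi_q\le1$. Thus $F_{e_0}=1-\phi_q$, and $|F_e|=|\nabla_e\phi|\le1$ on the other edges. From $\phi^\top L\phi=W_{e_0}\phi_q$ we get
$$N(\phi)=2W_{e_0}\phi_q(1-\phi_q),\qquad\sum_eW_eF_e^2=W_{e_0}(1-\phi_q).$$

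For $o\ne p$, let $\psi^o$ solve $L\psi^o=\mathbf 1_o-\mathbf 1_p$ with $\psi^o_p=0$. In the notation of Lemma 1,
$$\psi^o=G+\alpha\phi/W_{e_0},$$
where $G=0$ and $\alpha=1$ if $o=q$. Since $G$ vanishes at both ends of $e_0$, Lemma 1 gives $N(\psi^o)\le\kappa-1+\frac12$. By (7), the left side of (8) for $f=\psi^o$ is at most $\frac14+2\phi_q(1-\phi_q)\le1$.

Both assertions now follow from $f-f_p\mathbf 1=\sum_{o\ne p}(Lf)_o\psi^o$ and the triangle inequality. ∎

To exclude unstable eigenvalues, we need the same estimate at complex frequencies.

**Lemma 3 (Dynamic response).** Let $X$ be a positive diagonal matrix, and let $s\ne0$ have $\operatorname{Re}s\ge0$. For every node $o$, the vector $\psi=(L+sX)^{-1}\mathbf 1_o$ satisfies $N(\psi)\le11\kappa$.

*Proof.* The inverse exists because $f^*Lf+sf^*Xf\ne0$ for $f\ne0$.

*Step 1 (modulus and phase).* Suppose $(L+sX)f=g$. Write $f_i=r_i\omega_i$ with $r_i\ge0$ and $|\omega_i|=1$, and put $\sigma_e=1-\operatorname{Re}(\bar\omega_+\omega_-)\ge0$. Multiply row $i$ by $\bar\omega_i$ and take real parts. With $k(e)$ denoting the other end of $e$, this gives
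$$(Lr)_i+\sum_{e\ni i}W_e\sigma_er_{k(e)}\le|g_i|.$$
Since $\mathbf 1^\top Lr=0$, it follows that
$$Lr\le|g|,\qquad\|Lr\|_1\le2\|g\|_1,\qquad\sum_eW_e\sigma_e(r_++r_-)\le\|g\|_1.\tag{9}$$

*Step 2 (solutions vanishing at $p$).* The identity $|\nabla_ef|^2=(\nabla_er)^2+2r_+r_-\sigma_e$ gives
$$|\nabla_ef|\le|\nabla_er|+(r_++r_-)\sqrt{\sigma_e/2}.$$
If $f_p=0$, then Lemma 2, (9) and Cauchy–Schwarz yield
$$N(f)\le2\kappa\|g\|_1+\sqrt{2\|g\|_1}\sqrt{\|g\|_1/2}\le3\kappa\|g\|_1.\tag{10}$$

*Step 3 (a source at $p$).* Let $\chi=(L+sX)^{-1}\mathbf 1_p$ and $\varrho=|\chi_p|$. By (9) and the maximum principle, $|\chi|\le\varrho$, so $\varrho>0$. The vector $h=\varrho\mathbf 1-|\chi|$ satisfies $0\le h\le\varrho$, $h_p=0$ and $\|Lh\|_1\le2$. By (8),
$$\sum_eW_eF_e^2(h_++h_-)^2\le4\varrho .$$

Put $\mathcal E=\chi^*L\chi$. Then $\mathcal E+s\chi^*X\chi=\bar\chi_p$. As $\operatorname{Re}s\ge0$, both $\mathcal E$ and $|s|\chi^*X\chi$ are at most $\varrho$. By (2),
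$$\|L(\chi^2)\|_1\le2\varrho+2|s|\chi^*X\chi+2\mathcal E\le6\varrho .$$

On every edge,
$$2\varrho\le|\chi_++\chi_-|+|\nabla_e\chi|+h_++h_- .$$
Multiply by $W_e|F_e||\nabla_e\chi|$ and sum. Lemma 2 and Cauchy–Schwarz give
$$2\varrho N(\chi)\le N(\chi^2)+\mathcal E+\sqrt{4\varrho\,\mathcal E}\le(6\kappa+3)\varrho .$$
Hence $N(\chi)\le5\kappa$.

*Step 4 (a general source).* The matrix $L+sX$ is symmetric, so $\psi_p=\chi_o$. Put $c=\chi_o/\chi_p$, which has $|c|\le1$. Then $\psi-c\chi$ vanishes at $p$ and has source $\mathbf 1_o-c\mathbf 1_p$. By (10) and Step 3, $N(\psi)\le6\kappa+5\kappa$. ∎

### C. Many unbalanced channels

A hypergraph can have far more than $n$ channels. The next result removes the dependence on their number.

**Proposition 1 (Gain bound).** Let Assumption 1 hold, and give the channels conductances $W$ with $w/2\le W\le2w$. Let $F$ be the force generated by an arbitrary $\theta$. Suppose that either $L\psi=\mathbf 1_o-\mathbf 1_{o'}$, or $\psi$ is as in Lemma 3. Then
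$$\sum_eW_e|F_e||\nabla_e\psi|\le200\,\Gamma\,\|\theta\|_{(n)}.\tag{11}$$

*Proof.* *Step 1 (a spanning tree).* By the variational formula for $\lambda_2$, every cut $(S,S^c)$ has $w$-conductance at least $\lambda_2v(S)v(S^c)\ge\lambda_2v_{\min}/2$. At most $n^2/4$ node pairs cross the cut, so one of them has total $W$-conductance at least $\lambda_2v_{\min}/n^2$. There is therefore a spanning tree $\mathcal T$ of such pairs. Also $(L_w)_{ii}\le\lambda_nv_i$, so $\sum_eW_e\le\operatorname{tr}L_w\le\lambda_n$.

*Step 2 (reduction to $4n$ channels).* Hold the vectors $F$ and $\psi$ fixed. The following quantities are linear in $W$:

- the real vector $\nabla^\top(WF)$, whose entries sum to zero;
- the complex vector $\nabla^\top(W\nabla\psi)$, whose entries sum to zero;
- the total conductance of each pair in $\mathcal T$;
- the sum $\sum_eW_e$ and the left side of (11).

Together they take values in a real space of dimension $4n-2$. By Carathéodory's theorem for cones, some $W'\ge0$ with at most $4n$ nonzero entries gives all of them the same values.

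The network $W'$ contains $\mathcal T$, so it is connected. In it, $\psi$ solves the same equation as before, and $F$ is the force generated by the restriction of $\theta$. That restriction has $\ell_1$ norm at most $4\|\theta\|_{(n)}$.

*Step 3 (superposition).* Put $P=1/(\gamma v_{\min})\ge n$. By Step 1, the reduced network satisfies
$$1+\mathcal R\sum_eW'_e\le1+(n-1)n^2P\le P^4.$$
Its constant $\kappa$ is thus at most $1+2.13\,\Gamma\le4\Gamma$. Expand $F$ into the forces generated by single edges, and apply Lemma 2 or Lemma 3 to each. The left side of (11) is at most $11\cdot4\Gamma\cdot4\|\theta\|_{(n)}$. ∎

### D. Uniqueness, stability and the first-order formula

**Theorem 1 (Guaranteed margin).** Let Assumption 1 hold. Every reweighting of size $d\le1/(400R\Gamma)$ is safe. Let $\tilde v$ be its positive equilibrium, and let $u^{(1)}$ solve the linear equation $L_wu^{(1)}=\nabla^\top(w\theta)$. Then
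$$\operatorname{osc}\log\frac{\tilde v}v\le d,\qquad\operatorname{osc}\Big(\log\frac{\tilde v}v-u^{(1)}\Big)\le400R\,\Gamma d^2.\tag{12}$$

*Proof.* Let $\mathcal U=\{u:\sum_iv_i\exp(u_i)=1\}$, which contains $0$. The difference of two points of $\mathcal U$ cannot be everywhere positive or everywhere negative. Hence $\|u-u'\|_\infty\le\operatorname{osc}(u-u')$ on $\mathcal U$.

Let $\Psi(W)\in\mathcal U$ be the solution of (3). By (5), the positive equilibria are the fixed points of $u\mapsto\Psi(W(u))$.

*Step 1 (range).* Let $u=\Psi(W)$ and $L\psi=\mathbf 1_o-\mathbf 1_{o'}$. Then
$$u_o-u_{o'}=\sum_e\theta_eW_e\nabla_e\psi .$$
The unit current $W\nabla\psi$ is a convex combination of flows along simple paths, so this sum is at most $\|\theta\|_{(n)}\le d$. Thus $\Psi$ takes values in the compact set $\mathcal U_d=\{u\in\mathcal U:\operatorname{osc}u\le d\}$. By (6), on $\mathcal U_d$ we have
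$$\|\log(W(u)/w)\|_\infty\le2Rd<\log2.$$

*Step 2 (contraction).* Vary $\log W$ in a direction $\eta$. Differentiating (3) gives $L\dot u=\nabla^\top(WF\eta)$, so
$$\dot u_o-\dot u_{o'}=\sum_eW_eF_e\eta_e\nabla_e\psi .$$
Apply Proposition 1 and integrate along a segment in $\log W$. For $W$ and $W'$ between $w/2$ and $2w$, we obtain
$$\operatorname{osc}\big(\Psi(W)-\Psi(W')\big)\le200\,\Gamma d\,\|\log(W/W')\|_\infty.\tag{13}$$

By (6), the fixed-point map contracts $\mathcal U_d$ in the oscillation metric, with factor $200R\Gamma d\le1/2$. It has exactly one fixed point $u^*=\log(\tilde v/v)$. The vectors $\Psi(w)$ and $u^{(1)}$ differ by a constant, so (13) with $W=W(u^*)$ and $W'=w$ gives (12).

*Step 3 (stability).* Put $X=\operatorname{diag}(\tilde v)$ and $W=W(u^*)$. Suppose that $Xz$ is an eigenvector of the Jacobian with $\mathbf 1^\top Xz=0$, and that its eigenvalue $s$ has $\operatorname{Re}s\ge0$. Linearizing (5) gives
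$$(L+sX)z=\nabla^\top(WF\eta),\qquad|\eta_e|\le R\|z\|_\infty,\tag{14}$$
where $\eta_e$ is the derivative of $\log W_e$ in the direction $z$.

If $s\ne0$, multiply (14) by $\psi^\top$, with $\psi=(L+sX)^{-1}\mathbf 1_o$. Proposition 1 gives $|z_o|\le\frac12\|z\|_\infty$ for every $o$.

If $s=0$, take $z$ real and use $L\psi=\mathbf 1_o-\mathbf 1_{o'}$ instead. This gives $\operatorname{osc}z\le\frac12\|z\|_\infty$, while $\mathbf 1^\top Xz=0$ gives $\|z\|_\infty\le\operatorname{osc}z$.

In both cases $z=0$, a contradiction. ∎

**Remark 1 (Response to edge rescaling).** Under the hypotheses of Theorem 1, differentiate $u^*$ with respect to $\log w$ in a direction of supremum norm one. The derivative $z$ satisfies $\mathbf 1^\top Xz=0$ and $Lz=\nabla^\top(WF\eta)$, with $|\eta_e|\le R\|z\|_\infty+1$. The argument of Step 3 gives
$$\sum_e\Big|\frac{\partial\log(\tilde v_o/\tilde v_{o'})}{\partial\log w_e}\Big|\le400\,n^{1/3}d .$$
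For a Markov chain with one driven edge, $d$ can be taken to be the driving force. For forces at most $1/(400n^{1/3})$, this replaces the size factor in [5], which can be of order $n$, by $O(n^{1/3})$.

## V. A Matching Example

### A. A bistable network

The example has three parts. A path of slightly unbalanced edges acts as a battery. A strip of about $2m^3$ nodes acts as a voltage divider with sensitivity of order $m$. One layer of hyperedges feeds the output of the divider back into its conductances.

**Theorem 2 (Multiple equilibria).** Let $R\ge2$, $m\ge100$, $n\ge32m^3$ and $1\le b\le n/2$ be integers, and let $v\in\Delta_n^\circ$. Put
$$\beta=\frac{60}{(R-1)m},\qquad\epsilon=\frac\beta b.$$
There is a tensor satisfying Assumption 1 with this $v$, and using only the orders $1$ and $R$, such that:

(i) $\gamma\ge v_{\min}^4\,3^{-m^2}$;

(ii) multiplying $b$ of its pairwise entries by $\exp(\epsilon)$ produces at least three equilibria in $\Delta_n^\circ$, and the Jacobian at one of them has a positive eigenvalue.

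If (i) is not required, two of these equilibria can be made locally exponentially stable.

*Proof.* Write $y=x/v$ and $T=m^2$. Note that $\beta\le0.6<\log2$.

*Step 1 (the network).* We first describe a linear system with a real parameter $\nu$.

- The *battery* is a path $B_0,\dots,B_b$ with conductances $b3^T$. Its forward entries are the ones multiplied by $\exp(\epsilon)$. The flow from $B_{l-1}$ to $B_l$ is then $b3^T(\exp(\epsilon)y_{B_{l-1}}-y_{B_l})$.
- The *strip* has nodes $(t,j)$ with $0\le t\le T$ and $|j|<m$. The symbols $(t,-m)$ and $(t,m)$ stand for $B_0$ and $B_b$. For $0\le t<T$ and $-m\le j<m$, a *rising* edge joins $(t,j)$ to $(t+1,j+1)$ with conductance $3^t\exp(\nu)$. A *falling* edge joins $(t,j+1)$ to $(t+1,j)$ with conductance $3^t$.
- The *sensor* $o$ is a leaf attached to $(0,0)$ with conductance $\varsigma\in(0,1]$.
- All remaining nodes are leaves attached to $B_0$ with conductance $1$.

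The strip and the sensor have $(m^2+1)(2m-1)+1\le2m^3\le n/16$ nodes. Place them on the nodes with the smallest $v_i$, so that their total weight is at most $1/16$.

*Step 2 (sensitivity of the strip).* Run the random walk with these conductances from a strip node $i=(t,j)$ until the first time $\tau$ at which its second coordinate is $\pm m$. Let $h_i(\nu)$ be the probability that it ends at $+m$.

The first coordinate steps up with probability $3/4$ and down with probability $1/4$, with reflection at $0$ and $T$. The increment of the second coordinate is that of the first, multiplied by an independent sign of mean $\tanh(\nu/2)$. Hence $j_k-\tanh(\nu/2)\,t_k$, stopped at $\tau$, is a bounded martingale. Therefore
$$m(2h_i-1)=j+\tanh(\nu/2)\,(\mathbb E_it_\tau-t).$$
At $\nu=0$ this gives
$$h_i=\frac{m+j}{2m},\qquad h_i'=\frac{\mathbb E_it_\tau-t}{4m}\le\frac m4.\tag{15}$$

Now start at $(0,0)$ with $\nu=0$, and let both coordinates continue beyond $\tau$. The second is a simple random walk independent of the first. Thus $\Pr(\tau\le k)\le k/T$, and $\mathbb E\min(\tau,T)\ge(T+1)/2$.

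For $k\le T$ we have $\mathbb Et_k\ge k/2$. Two copies of the first coordinate with the same parity can be coupled so that they never cross, which gives $\mathbb Et_{k+2}\ge\mathbb Et_k$. Hence $\mathbb Et_k\ge(\min(k,T)-1)/2$ for all $k$. By independence, $\mathbb Et_\tau\ge(T-1)/4$, and so
$$h'_{(0,0)}(0)\ge\frac{m^2-1}{16m}\ge\frac m{17}.\tag{16}$$

*Step 3 (the stationary state).* Let $C(\nu)$ be the effective conductance of the strip between $B_0$ and $B_b$. Computing the energy of $h$ from (15) gives $C(0)=(3^T-1)/(2m)$. The function $C$ is nondecreasing and $C\exp(-\nu)$ is nonincreasing, so $0\le C'\le C$.

Put $S_l=\sum_{k=0}^{l-1}\exp(k\epsilon)$. Extend $h$ by $h_{B_l}=S_l/S_b$, and give each leaf the value of its neighbor. For $y=\mathbf 1+Uh$, every battery edge carries the flow $b3^T(\exp(\epsilon)-1-U/S_b)$, and the strip returns the flow $CU$. This vector is therefore stationary when
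$$U=\frac{\exp(\beta)-1}{1+S_bC/(b3^T)}.$$
Since $S_b\le2b$, at $\nu=0$ we have $0.99\beta\le U\le1$ and $-U\le U'\le0$.

The linear system is irreducible, so its stationary probability vector $x(\nu)$ is unique. With $\bar h=\sum_iv_ih_i$, the value of $y_o$ at $x(\nu)$ is
$$\pi(\nu)=\frac{1+Uh_o}{1+U\bar h},\qquad|\log\pi(\nu)|<\beta .$$
At $\nu=0$ we have $h_o=1/2$. Only the strip and the sensor contribute to $\bar h'$, so $\bar h'\le m/64$ by (15). Together with (16), this gives
$$(\log\pi)'(0)\ge U\Big[\frac23\Big(\frac m{17}-\frac12\Big)-\frac m{64}\Big]\ge\frac{Um}{50}>\frac1{R-1}.\tag{17}$$

*Step 4 (closing the loop).* Define $\Phi(\nu)=\log\pi(\nu)-\nu/(R-1)$. By (17), $\Phi'>0$ on some interval $[0,\nu_1]$. By Sard's theorem, we can choose a regular value $\zeta\in(\Phi(0),\Phi(\nu_1))$ with $|\zeta|<\beta$.

The equation $\Phi=\zeta$ has a root in $(0,\nu_1)$, where $\Phi'>0$. Since $\Phi\to\mp\infty$ as $\nu\to\pm\infty$, its smallest root is negative and its largest exceeds $\nu_1$. At these two roots, $\Phi'<0$.

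Now make each rising edge a channel with $I=(o,\dots,o)\in[n]^{R-1}$ and $w_e=3^t\exp(-(R-1)\zeta)$. All other edges remain pairwise channels. Before the battery is reweighted, this tensor satisfies Assumption 1. Afterwards, its dynamics are
$$\dot x=M(\nu(x))\,x,\qquad\nu(x)=(R-1)(\log y_o-\zeta),$$
where $M(\nu)$ is the generator from Step 1. The positive equilibria are exactly the points $x(\nu)$ with $\Phi(\nu)=\zeta$. There are at least three.

*Step 5 (stability).* Differentiating $M(\nu)x(\nu)=0$ gives $M'x=-Mx'$, where $x'\in\mathbf 1^\perp$. Let $\partial_x\nu$ be the row vector of partial derivatives of $\nu(x)$. The Jacobian at an equilibrium is $J=M(\mathrm{Id}-x'\,\partial_x\nu)$. Taking determinants on $\mathbf 1^\perp$,
$$\det(-J)=-(R-1)\,\Phi'(\nu)\det(-M).$$
An irreducible generator is Hurwitz on $\mathbf 1^\perp$, so $\det(-M)>0$. At a root with $\Phi'>0$ we get $\det(-J)<0$, so $J$ has a positive eigenvalue. This proves (ii).

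Neither $\Phi$ nor the equilibria depend on $\varsigma$. Fix a root with $\Phi'<0$ and let $\varsigma\to0$. In the limit, row $o$ of $J$ vanishes. On $\{z\in\mathbf 1^\perp:z_o=0\}$, the limit acts as an irreducible generator on the other nodes. It therefore has $n-2$ eigenvalues with negative real part and one simple zero eigenvalue on $\mathbf 1^\perp$.

For small $\varsigma>0$, the last eigenvalue is real, and it is negative because $\det(-J)>0$. The smallest and largest roots then give locally exponentially stable equilibria.

*Step 6 (the gap).* Take $\varsigma=1$. Since $(R-1)|\zeta|<\log2$, every nominal conductance is at least $1/2$. Their sum is at most $(4m+b^2)3^T+n\le n^23^T/2$.

For real $f$, Cauchy–Schwarz along a path gives
$$\operatorname{Var}_vf\le\tfrac14(\operatorname{osc}f)^2\le\tfrac n2f^\top L_wf .$$
Hence $\lambda_2\ge2/n$. Also $\lambda_n\le\operatorname{tr}(L_w)/v_{\min}\le n^23^T/v_{\min}$. Since $v_{\min}\le1/n$, assertion (i) follows. ∎

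### B. The sharp laws

**Corollary 1 (Worst-case margins).** There are absolute constants $n_0$ and $g_0>0$ with the following property. Fix $R\ge2$, $n\ge n_0$ and $v\in\Delta_n^\circ$. Let $\mathcal A$ range over the tensors of order at most $R$ that satisfy Assumption 1 with this $v$.

(i) The worst-case margin satisfies $\inf_{\mathcal A}\mu(\mathcal A)\asymp1/(Rn^{1/3})$.

(ii) For an integer $b\ge1$ or $b=\infty$, let $\epsilon^*(b)$ be the supremum of the $\epsilon$ such that, for every $\mathcal A$, multiplying at most $b$ entries by factors in $[\exp(-\epsilon),\exp(\epsilon)]$ is always safe. Then
$$\epsilon^*(b)\asymp\frac1{R\,\min(b,n)\,n^{1/3}},\qquad\text{and in particular}\qquad\epsilon^*(\infty)\asymp\frac1{R\,n^{4/3}}.$$

(iii) If $0<g\le\min\{g_0,v_{\min}^8\}$, then
$$\inf_{\mathcal A:\ \gamma\ge g}\mu(\mathcal A)\asymp\frac1{R\,\min\{n^{1/3},\sqrt{\log(1/g)}\}}.$$

*Proof.* The lower bounds follow from Theorem 1. For (ii), use $d\le2\min(b,n)\epsilon$. For (iii), use $\gamma v_{\min}\ge g^{9/8}$.

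The upper bounds follow from Theorem 2, whose reweighting has size $\beta$. For (i) and (ii), take $m=\lfloor(n/32)^{1/3}\rfloor$. In (ii), use a battery with $\min(b,\lfloor n/2\rfloor)$ edges. For (iii), take
$$m=\Big\lfloor\min\Big\{(n/32)^{1/3},\ \sqrt{\tfrac{\log(1/g)}{2\log3}}\Big\}\Big\rfloor,$$
so that $v_{\min}^43^{-m^2}\ge g$. The constants $n_0$ and $g_0$ are chosen to ensure $m\ge100$. ∎

### C. Discussion and implications

*a) Origin of the exponent:* Imbalances can add up along a path, which contributes a factor $n$. A voltage divider contributes a further factor $n^{1/3}$ of sensitivity, and the order of the interactions contributes $R$. Theorem 1 shows that no other architecture does better by more than a constant factor.

*b) Spectral interpretation:* The perturbations in [1] are additive. There a small gap can be a real weakness, since a small additive change can delete a weak cut. For relative errors, the gap plays a much smaller role. If $\gamma$ and $v_{\min}$ are at least inverse polynomial in $n$, the margin is at least of order $1/(R\sqrt{\log n})$. A margin of order $1/(Rn^{1/3})$ requires $\gamma v_{\min}\le\exp(-\Omega(n^{2/3}))$.

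*c) Scope:* The results concern positive equilibria and their local stability under perturbations that preserve the support. No claim is made about global convergence of the perturbed system. The constants have not been optimized, and Corollary 1 is an asymptotic statement.

## VI. Conclusion

For connected TGDB tensors of order at most $R\ge2$ on sufficiently many nodes, uniqueness and local exponential stability of the positive equilibrium survive all entrywise relative errors up to order $R^{-1}n^{-4/3}$. A bistable example shows that this order cannot be improved. The analysis also quantifies the remainder in the first-order sensitivity formula and gives the sharp dependence of the margin on a small spectral gap.

## References

[1] C. Zhang, H. Yang, B. Jiang, and S. Cui, "Stability and robustness of tensor-coupled flow-conservation dynamical systems on hypergraphs," arXiv:2604.10260, 2026.

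[2] P. Y. Yu, "Global stability of perturbed complex-balanced systems," arXiv:2210.13633, 2022.

[3] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[4] S. Liang, P. De Los Rios, and D. M. Busiello, "Thermodynamic bounds on symmetry breaking in linear and catalytic biochemical systems," arXiv:2212.12074.

[5] J. A. Owen, T. R. Gingrich, and J. M. Horowitz, "Universal thermodynamic bounds on nonequilibrium response with biochemical applications," *Phys. Rev. X*, vol. 10, 2020; arXiv:1905.07449.

[6] J. A. Owen and J. M. Horowitz, "Size limits sensitivity in all kinetic schemes," arXiv:2112.07777, 2021.

[7] G. Fernandes Martins and J. M. Horowitz, "Topologically-constrained fluctuations and thermodynamics regulate nonequilibrium response," arXiv:2305.19348, 2023.

[8] S. Fancher and J. Horowitz, "Topological building blocks of nonequilibrium response," arXiv:2607.12096, 2026.

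[9] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016, chs. 2–3.

[10] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, vol. 27, 1977.

[11] F. Planchon and L. Vega, "Bilinear virial identities and applications," *Ann. Sci. Éc. Norm. Supér.*, vol. 42, 2009.

[12] T. Kato, "Schrödinger operators with singular potentials," *Israel J. Math.*, vol. 13, 1972.

[13] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. ACM-SIAM SODA*, 2018.

[14] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," in *Proc. IEEE FOCS*, 2021.
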